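# The limits of a polynomial Afriat–Varian theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the smooth Afriat–Varian theorem fails for utility functions that are nonnegative homogeneous polynomials on the orthant, whatever their degree. We give the exact test for two observations of two goods and, for any number of goods, an asymptotically sharp lower bound on the slack in the Afriat inequalities.

## 1 Introduction

Polynomial utility functions are as old as the economic theory of index numbers. In 1926 Konüs and Byushgens related the geometric index to a product of powers, and Fisher's index to a quadratic form (see [6]). Afriat [1] and Varian [12] dispensed with a functional form: finite market statistics admits a concave positively homogeneous utility function exactly when a certain linear system is consistent. Their function is polyhedral. Chiappori and Rochet [5] obtained smooth utility functions in the nonhomogeneous setting. Shananin and Tarasov [11] showed that in the homogeneous setting a strict solution of the linear system makes both the utility function and its dual price index smooth.

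It is easy to go further and obtain analytic indices whose preferences are represented by a ratio of two forms (Proposition 1). One might expect a single form of high degree to suffice. Barvinok [3] proved that every norm is a limit of roots of nonnegative forms, and Ahmadi, de Klerk and Hall [2] proved that the forms can be taken convex. *We ask whether the smoothing of concave indices can also be carried as far as polynomials, and if not, what polynomials require of the data.*

The answer to the first question is negative. The statistics

$$p^1=(9,1),\ q^1=(1,3),\qquad p^2=(1,9),\ q^2=(3,1) \tag{1}$$

is generated by the utility function $q_1q_2/(q_1+q_2)$. Yet no nonzero form that is nonnegative on the orthant rationalizes it. For such forms we prove three results.

- Theorem 1 gives a necessary and sufficient test for two strictly consistent observations of two goods. It implies that the relatively scarce good cannot take $3/4$ or more of the budget in both observations. The constant $3/4$ is best possible.
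- Theorem 2 shows that the Afriat inequalities hold with a margin independent of the degree, the number of goods and the number of observations. For a price change of size $c\to0$, measured by budget shares, the least margin is $(8/e+o(1))\,c\,e^{-\pi/(2c)}$.
- Theorem 3 shows that a utility function and its dual are both limits of concave roots of such forms only in the Cobb–Douglas case.

The closest analytic work concerns approximation by homogeneous polynomials. Benko and Kroó [4] and Varjú [13] proved density on symmetric convex plane curves, and Kroó [7] studied the exceptional sets that arise for nonconvex star-like domains. The substitution $q_i=z_i^2$ leads from our problem to such domains, so an obstruction of this general kind is known there. Our tools come from the theory of weighted polynomials [10]. In particular, Lemma 2 solves a two-interval equilibrium problem by the classical method of Cauchy integrals, and the constant $3/4$ is a relative of Lorentz's bound for incomplete polynomials [8]. To our knowledge, the three theorems are new.

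## 2 Notation

The scalar product is written $pq$. Let $\mathcal F$ be the class of continuous, nonnegative, concave, positively homogeneous functions on $\mathbf R^n_+$ that are not identically zero. They are nondecreasing, and positive in the open orthant.

A *polynomial index* is a function $Q=F^{1/d}$, where $F\not\equiv0$ is a form of degree $d\ge1$ that is nonnegative on $\mathbf R^n_+$. Concavity is not assumed. A geometric mean of polynomial indices with rational weights is again a polynomial index.

If $Q\in\mathcal F$ or $Q$ is a polynomial index, its *dual index* is

$$P(p)=\inf\{pq/Q(q)\mid q\ge0,\ Q(q)>0\}.$$

We write $Q\in\mathcal F_\omega$ if $Q\in\mathcal F$ and both $Q$ and $P$ are real analytic in the open orthant.

A bundle $q>0$ is *optimal* at prices $p\ge0$ if $P(p)>0$ and $pq=P(p)Q(q)$. In that case

$$Q(\bar q)\le Q(q)\,\frac{p\bar q}{pq}\qquad\text{for all }\bar q\ge0. \tag{2}$$

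For $p>0$, optimality means that $q$ maximizes $Q$ on its budget set.

Market statistics $\{p^t,q^t\}$, $t=1,\dots,T$, always consists of strictly positive vectors. It is *rationalized* by $Q$ if each $q^t$ is optimal at $p^t$. The numbers $p_iq_i/pq$ are the *budget shares* of $q$ at prices $p$.

## 3 Afriat–Varian theorem and polynomials

The criterion of [11] for smooth rationalization is the consistency of the system

$$\lambda_t\,p^tq^t<\lambda_\tau\,p^\tau q^t\quad(t\ne\tau),\qquad\lambda_t>0. \tag{3}$$

We first record how much more follows from it.

**Lemma 1 (Dual index).** *Suppose that $Q\in\mathcal F$ vanishes on the boundary of the orthant, and that inside it $Q$ is analytic with Hessian of rank $n-1$. Then $Q\in\mathcal F_\omega$.*

**Proof.** For $p>0$ the function $\log Q(q)-pq$ has negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. Its unique maximizer is analytic in $p$ by the implicit function theorem. The maximum equals $-1-\log P(p)$. ∎

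**Proposition 1.** *If (3) is consistent, the statistics is rationalized by some $Q\in\mathcal F_\omega$ such that a positive integer power of $Q$ is a ratio of two forms.*

**Proof.** Let $e_i$ be the coordinate vectors. Put $a^{T+i}=Ne_i$, where $Nq_i^t>\lambda_tp^tq^t$ for all $i,t$. For $t\le T$ let $a^t$ range over a closed ball of positive vectors centered at $\lambda_tp^t$. If the balls are small, all ratios $a^tq^t/a^jq^t$ with $j\ne t$ are bounded by a number less than one. For a large integer $m$ the map

$$a^t\mapsto\lambda_tp^t-\sum_{j\ne t}\Big(\frac{a^tq^t}{a^jq^t}\Big)^{m+1}a^j\qquad(t\le T)$$

therefore sends the product of the balls into itself. Take a Brouwer fixed point and put

$$Q(q)=\Big(\sum_{j=1}^{T+n}(a^jq)^{-m}\Big)^{-1/m}.$$

The fixed point equation says that $\nabla Q(q^t)$ is a positive multiple of $p^t$. The function $(\sum y_j^{-m})^{-1/m}$ is concave, and its Hessian degenerates only in the radial direction. The map $q\mapsto(a^jq)_j$ is injective, and $Q$ vanishes on the boundary. So Lemma 1 applies. ∎

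Now take two observations of two goods with nonproportional bundles. By changing units, rescaling and renumbering, we may assume that

$$q^1=(k,1),\quad q^2=(1,k),\quad p^1=(1,A),\quad p^2=(1,B),\qquad 0<k<1.$$

System (3) is consistent exactly when $A<B$. The budget shares of the relatively scarce good in the two observations are

$$\alpha=\frac{k}{k+A},\qquad\beta=\frac{kB}{1+kB}.$$

**Definition 1.** For $0\le k<1$ put $K=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$ and

$$M_k(\alpha)=\frac1K\int_0^{\pi/2}\frac{\alpha\sin^2\theta}{1-\alpha\cos^2\theta}\,\frac{d\theta}{\sqrt{1-k^2\sin^2\theta}}.$$

The function $M_k$ increases strictly and continuously from $0$ to $1$ on $[0,1]$.

**Theorem 1 (Polynomial test for two observations).** *Let the statistics be as above, with $A<B$. The following statements are equivalent.*

1. *It is rationalized by a polynomial index belonging to $\mathcal F_\omega$.*
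2. *It is rationalized by a polynomial index.*
3. $M_k(\alpha)+M_k(\beta)<1$.

**Proof.** The first statement implies the second. The other two implications use the following objects.

Put $E_1=[0,k]$, $E_2=[1/k,\infty)$, $E=E_1\cup E_2$ and $r(x)=\sqrt{x(x-k)(x-1/k)}$. Define a signed measure $\nu$ and a function $s$ by

$$d\nu=\frac{dx}{r(x)},\ \ s(x)=\frac{x}{x+A}\ \text{ on }E_1,\qquad d\nu=-\frac{dx}{r(x)},\ \ s(x)=\frac{x}{x+B}\ \text{ on }E_2.$$

The inversion $x\mapsto1/x$ takes $\nu$ to $-\nu$, so $\nu(E)=0$. Substituting $x=k\sin^2\theta$ on $E_1$ and $1/x=k\sin^2\theta$ on $E_2$ gives

$$\int s\,d\nu=2\sqrt k\,K\,\big(M_k(\alpha)+M_k(\beta)-1\big). \tag{4}$$

For $z\in\mathbf C\setminus E$ the number $k+1/k-z-1/z$ avoids $(-\infty,0]$. Let $\psi(z)$ be its square root with positive real part, and put $R(z)=-z\psi(z)$. Then $R(x\pm i0)=\mp ir(x)$ on $E_1$ and $R(x\pm i0)=\pm ir(x)$ on $E_2$. Cauchy's formula for $1/R$, together with $\nu(E)=0$, gives

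$$\int\frac{d\nu(x)}{x-z}=\frac{\pi}{R(z)},\qquad\int\frac{x\,d\nu(x)}{x-z}=-\frac{\pi}{\psi(z)}. \tag{5}$$

**2 ⇒ 3.** The function $w(x)=x/r(x)=(x+1/x-k-1/k)^{-1/2}$ increases on $E_1$ and decreases on $E_2$. Define

$$J[u]=\int_{E_1}\big(u(k)-u(x)\big)|w'(x)|\,dx+\int_{E_2}\big(u(1/k)-u(x)\big)|w'(x)|\,dx.$$

If $u$ is smooth on $E$ and $xu'$ is bounded, integration by parts gives $J[u]=\int xu'\,d\nu$. By (5),

$$J\big[\log|x-\zeta|\big]=-\pi\operatorname{Re}\frac1{\psi(\zeta)}<0\qquad(\zeta\notin E). \tag{6}$$

For $\zeta\in E\setminus\{k,1/k\}$, apply (6) to $\zeta+i\delta$ and let $\delta\to0$. Dominated convergence gives $J[\log|x-\zeta|]\le0$.

Let $Q=F^{1/d}$ rationalize the statistics, and put $u(x)=\log Q(x,1)$. The polynomial $F(x,1)$ does not vanish at $k$ or $1/k$. Factoring it, we obtain $J[u]\le0$.

Let $u_0=\log(x+A)$ on $E_1$ and $u_0=\log(x+B)$ on $E_2$. By (2), the integrands in $J[u]$ are at least those in $J[u_0]$. Hence

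$$\int s\,d\nu=J[u_0]\le J[u]\le0.$$

If $J[u_0]=J[u]$, then $F(x,1)$ is a multiple of $(x+A)^d$ on $E_1$, and hence everywhere. In that case $J[u]<0$ by (6). Thus $\int s\,d\nu<0$ in every case, and (4) gives statement 3.

**3 ⇒ 1.** For a polynomial index that is positive in the open quadrant, define its *share function* $\sigma$ and an expression $D\sigma$ by

$$\sigma(x)=x\frac{d}{dx}\log Q(x,1),\qquad D\sigma=\sigma(1-\sigma)-x\sigma'.$$

Then $x^2\frac{d^2}{dx^2}Q(x,1)=-Q(x,1)\,D\sigma$. Let $\mathcal C$ be the class of such indices with $\inf_{x>0}D\sigma>0$.

We claim that $\mathcal C\subset\mathcal F_\omega$. An index in $\mathcal C$ is concave, with Hessian of rank one. Its share function is rational and finite at $0$ and $\infty$, so $x\sigma'$ tends to zero at both ends. Therefore $\sigma(0),\sigma(\infty)\in(0,1)$. This means that $Q$ vanishes on both axes, and Lemma 1 applies.

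Let $Z$ be the set of pairs $(\sigma(k),1-\sigma(1/k))$ produced by $\mathcal C$. For concave functions the first order conditions are sufficient, so it is enough to prove that $(\alpha,\beta)\in Z$.

Geometric means of indices correspond to arithmetic means of share functions, and $D\sigma$ is concave in $\sigma$. Hence $\mathcal C$ is closed under geometric means with rational weights. Linear indices with positive coefficients have $D\sigma=0$. They may also enter these means, provided that a member of $\mathcal C$ has positive weight. Since $\sqrt{q_1q_2}\in\mathcal C$, the closure $\overline Z$ is convex and contains the curve $\Gamma=\{A=B\}$ of pairs produced by linear indices.

The next two lemmas show that $\overline Z$ also contains the opposite boundary of the required region.

**Lemma 2 (Extremal measure).** *Let $A<B$ and $\int s\,d\nu=0$. There is a probability measure $\mu$ on $E\setminus\{0\}$ such that*

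$$\Phi(z)=\int\frac{z}{z-y}\,d\mu(y)$$

*is bounded in $\mathbf C\setminus E$, extends continuously to each bank of $E$, and has real part $s$ there.*

**Proof.** Define

$$\Phi(z)=\frac{R(z)}\pi\int\frac{s(x)}{x-z}\,d\nu(x).$$

Put $s_1(z)=z/(z+A)$. By (5),

$$\Phi(z)=s_1(z)+\frac{R(z)}{\pi}H(z),\qquad H(z)=\int\frac{s(x)-s_1(z)}{x-z}\,d\nu(x).$$

For $x\in E_1$ the last integrand equals $A/((x+A)(z+A))$, so $H$ is holomorphic near $E_1$.

Let $z\in E_1$. For $x\in E_2$ the integrand is at most $A/((x+A)(z+A))$, because $A<B$. This expression decreases in $x$, and $\nu(E_1)=-\nu(E_2)$. Hence $H(z)\ge0$. It follows that $\Phi$ is continuous up to the banks of $E_1$, that $\Phi(0)=0$, and that on $E_1$

$$\operatorname{Re}\Phi(x\pm i0)=s(x),\qquad\operatorname{Im}\Phi(x+i0)\le0. \tag{7}$$

Now build $\tilde\Phi$ in the same way from $\tilde s(x)=1-s(1/x)$. This amounts to replacing $(A,B)$ by $(1/B,1/A)$, so the preceding argument applies to $\tilde\Phi$. We have

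$$R(1/z)=\frac{R(z)}{z^2},\qquad\frac1{1/x-z}=-\frac1z-\frac1{z^2(x-1/z)}.$$

With (5) and $\int s\,d\nu=0$, these identities give $\tilde\Phi(z)=1-\Phi(1/z)$. So continuity and (7) also hold on $E_2$, and $\Phi(z)\to1$ as $z\to\infty$. In particular, $\Phi$ is bounded.

Cauchy's formula for $\Phi(z)/z$ gives the stated representation, with

$$d\mu(y)=-\frac{\operatorname{Im}\Phi(y+i0)}{\pi y}\,dy\ge0.$$

Letting $z\to-\infty$ shows that $\mu$ has mass one. ∎

**Lemma 3 (Approximation).** *Under the assumptions of Lemma 2, $(\alpha,\beta)\in\overline Z$.*

**Proof.** Put $\sigma_\varphi(x)=\operatorname{Re}\Phi(xe^{i\varphi})$ for $x>0$ and $0\le\varphi\le2\pi$. Inside $E$ we have $\sigma_0=s$, so $D\sigma_0=0$. On $(k,1/k)$ the function $\sigma_0$ is an average of the functions $x/(x-y)$, each of which is annihilated by $D$. So $D\sigma_0\ge0$ there. Since $\sigma_0$ is continuous,

$$\sigma_0(x_2)-\sigma_0(x_1)\le\int_{x_1}^{x_2}\sigma_0(1-\sigma_0)\frac{dx}x\qquad(0<x_1<x_2).$$

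This inequality is preserved by dilations of $x$ and, by Jensen's inequality, by averaging.

As a function of $(\log x,\varphi)$, $\sigma_\varphi(x)$ is bounded and harmonic in a strip, and equals $\sigma_0$ on both edges. Poisson's formula therefore expresses $\sigma_\varphi$ as an average of dilates of $\sigma_0$. Thus $D\sigma_\varphi\ge0$ for $0<\varphi<\pi$.

Fix such a $\varphi$. Approximate $\mu$ weakly on $(0,\infty)$ by measures $\frac1N\sum_{j=1}^N\delta_{y_j}$, and put

$$Q_N(q)=\prod_{j=1}^N\big(q_1^2-2y_j\cos\varphi\;q_1q_2+y_j^2q_2^2\big)^{1/(2N)}.$$

Its share function is

$$\sigma^{(N)}(x)=\frac1N\sum_jg(\log x-\log y_j),\qquad g(\xi)=\operatorname{Re}\frac1{1-e^{-\xi-i\varphi}}.$$

Both $g$ and $g'$ are bounded and Lipschitz. Hence $\sigma^{(N)}\to\sigma_\varphi$ and $D\sigma^{(N)}\to D\sigma_\varphi$ uniformly on $(0,\infty)$.

For rational $\varepsilon\in(0,1)$, the index $Q_N^{1-\varepsilon}(q_1q_2)^{\varepsilon/2}$ has $D\sigma\ge\varepsilon/4-o(1)$ as $N\to\infty$. So it belongs to $\mathcal C$ for large $N$. Let $N\to\infty$ and then $\varepsilon,\varphi\to0$. The corresponding pairs tend to $(s(k),1-s(1/k))=(\alpha,\beta)$. ∎

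We return to the theorem. Let $W$ be the open set of pairs $(\alpha,\beta)\in(0,1)^2$ that satisfy $A<B$ and statement 3. Take a point of $W$ and keep $\alpha$ fixed. Decreasing $\beta$, we reach $\Gamma$. Increasing $\beta$, we reach a pair covered by Lemma 3. By convexity, $W\subset\overline Z$.

It remains to remove the closure. The curve $\Gamma$ is an arc of the hyperbola $\alpha\beta=k^2(1-\alpha)(1-\beta)$, so the midpoints of its chords contain a nonempty open set $O$. Let $v\in W$. For a small rational $\varepsilon>0$, the open set $(v-\varepsilon O)/(1-\varepsilon)$ lies in $W$, and hence meets $Z$. Thus

$$v=(1-\varepsilon)v_0+\tfrac\varepsilon2v_1+\tfrac\varepsilon2v_2,\qquad v_0\in Z,\quad v_1,v_2\in\Gamma.$$

The corresponding geometric mean shows that $v\in Z$. This proves the theorem. ∎

**Corollary 1.** *If the statistics in Theorem 1 is rationalized by a polynomial index, then*

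$$\sqrt{1-\alpha}+\sqrt{1-\beta}>1,$$

*and so $\min(\alpha,\beta)<3/4$. Conversely, every pair in $(0,1)^2$ satisfying the displayed inequality occurs for all sufficiently small $k$.*

**Proof.** Direct integration gives $M_0(\alpha)=1-\sqrt{1-\alpha}$. For $k>0$, both factors in the integrand of Definition 1 increase strictly in $\theta$. Chebyshev's integral inequality therefore gives $M_k(\alpha)>M_0(\alpha)$. Conversely, $M_k\to M_0$ as $k\to0$, and $A<B$ for small $k$. ∎

In (1) we have $\alpha=\beta=3/4$. Since $M_k>M_0$, all nearby statistics fail the test as well. More generally, the utility function $(q_1^{-m}+q_2^{-m})^{-1/m}$ with $m>0$ gives $\alpha=\beta=1/(1+k^m)$. It fails the test as soon as $k^m\le1/3$.

## 4 The margin in the Afriat inequalities

The number of goods is now arbitrary.

**Definition 2.** Let $q>0$ be optimal at $p$, and let $P(p')>0$. Denote by $s_i$ and $s_i'$ the budget shares of the same bundle $q$ at $p$ and at $p'$. The *size* $c\in[0,1]$ of the price change and the *margin* $\eta\ge0$ are given by

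$$c^2=\frac12\sum_i\frac{(s_i-s_i')^2}{s_i+s_i'},\qquad\eta=\log\frac{p'q}{pq}-\log\frac{P(p')}{P(p)}.$$

Terms with $s_i+s_i'=0$ are omitted.

Thus $c$ is the Le Cam distance between the two share vectors, and $\eta$ is the logarithmic bias of the Laspeyres index. In $\mathcal F_\omega$ the margin can tend to zero while $c$ stays away from zero. To see this, apply Proposition 1 to two observations with fixed $A<B$ and $k\to1$.

**Theorem 2 (Universal margin).** *Let $\omega(c)$ be the infimum of the margin over all $n$, all polynomial indices and all price changes of size $c$. Then*

$$\omega(c)\ge2c\,e^{-\pi/(2c)}\quad(0<c\le1),\qquad\omega(c)\sim\frac8e\,c\,e^{-\pi/(2c)}\quad(c\to0).$$

*The asymptotic formula still holds if the infimum is restricted to $n=2$ and to polynomial indices in $\mathcal F_\omega$.*

In particular, suppose that a polynomial index rationalizes some statistics. Then $\lambda_t=1/P(p^t)$ solves the following strengthening of the Afriat system:

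$$\lambda_t\,p^tq^t\,e^{\omega(c_{t\tau})}\le\lambda_\tau\,p^\tau q^t.$$

Here $c_{t\tau}$ is the size of the change from $p^t$ to $p^\tau$ at the bundle $q^t$.

**Proof.** We use an inequality of Jensen type.

**Lemma 4.** *If $g$ is a polynomial with $g(0)=1$ and $b>0$, then*

$$\int_{\mathbf R\setminus[0,b]}\frac{\log|g(x)|}{|x|\sqrt{x(x-b)}}\,dx\ge0.$$

**Proof.** It suffices to take $g=1-\zeta x$ with $\zeta\in\mathbf C$. Put $\xi^2=1-b\zeta$ and $y=\sqrt{1-b/x}$. The integral becomes

$$\frac2b\int_0^\infty\log\left|\frac{y^2-\xi^2}{y^2-1}\right|dy=\frac{2\pi}b|\operatorname{Im}\xi|,$$

by the standard identity $\int_0^\infty\log|1-\xi^2/y^2|\,dy=\pi|\operatorname{Im}\xi|$. ∎

**Lower bound.** Put $h_i=(s_i-s_i')/(s_i+s_i')$, with $h_i=0$ when the denominator vanishes. Then

$$\sum s_ih_i=c^2,\qquad\sum s_i'h_i=-c^2.$$

The numbers $a=\sum s_ih_i^2$ and $a'=\sum s_i'h_i^2$ satisfy $a+a'=2c^2$.

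The curve $q_i(x)=q_i(1+xh_i)^2$ stays in the orthant for all real $x$. Apply Lemma 4 to $g(x)=F(q(x))/F(q)$. The inequality $Q(\bar q)\le p\bar q/P(p)$ and its analogue for $p'$ give, for $y>0$,

$$g(-y)^{1/d}\le L_-:=1-2c^2y+ay^2,$$

$$g(y+b)^{1/d}\le e^\eta L_+,\qquad L_+:=1-2c^2(y+b)+a'(y+b)^2.$$

Put $v=\sqrt{y(y+b)}$. The weight in Lemma 4 is $(y+b)/v^3$ at $x=-y$ and $y/v^3$ at $x=y+b$. Since $\int_0^\infty yv^{-3}dy=2/b$, we get

$$0\le\frac{2\eta}b+\int_0^\infty\frac{(y+b)\log L_-+y\log L_+}{v^3}\,dy. \tag{8}$$

Assume $b<4$. We have $ay+a'(y+b)\le c^2(2y+b)+c^2b$, and therefore

$$\frac{(y+b)L_-+yL_+}{2y+b}\le1+c^2v^2-\frac{(4-b)c^2v^2}{2y+b}.$$

Using the concavity of the logarithm twice, we obtain

$$\frac{(y+b)\log L_-+y\log L_+}{2y+b}\le\log(1+c^2v^2)-\frac{(4-b)c^2v^2}{(2y+b)(1+c^2v^2)}.$$

Now $(2y+b)\,dy=2v\,dv$ and $2y+b=\sqrt{4v^2+b^2}$. Substitute $x=cv$ and put $\kappa=bc/2$. Then (8) yields

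$$0\le\frac{2\eta}b+2\pi c-(4-b)c^2I,\qquad I=\int_0^\infty\frac{dx}{(1+x^2)\sqrt{x^2+\kappa^2}}.$$

Integration by parts gives

$$I=\int_0^\infty\operatorname{arsinh}\frac x\kappa\cdot\frac{2x\,dx}{(1+x^2)^2}\ge\int_0^\infty\log\frac{2x}\kappa\cdot\frac{2x\,dx}{(1+x^2)^2}=\log\frac4{bc}.$$

Put $X=\pi/(2c)$ and choose $b=(4/c)e^{-1-X}$. Then $\log(4/(bc))=1+X$, and

$$\varepsilon:=\frac b4(1+X)=\frac2{\pi e}X(1+X)e^{-X}\le\frac2{\pi e}\Big(\frac1e+\frac4{e^2}\Big)<\frac14.$$

In particular $b<4$. Since $2\pi c=4c^2X$, we conclude that

$$\eta\ge2bc^2(1-\varepsilon)=\frac8e\,c\,e^{-X}(1-\varepsilon).$$

Both lower bounds follow, because $6/e>2$ and $\varepsilon\to0$ as $c\to0$.

**Upper bound.** Fix $\delta>0$ and let $\gamma\to0^+$. In Theorem 1 take

$$\alpha=\beta=\frac{1+\gamma}2,\qquad1-k=8\exp\Big(-1+\delta-\frac\pi{2\gamma}\Big).$$

Then $A=k(1-\gamma)/(1+\gamma)$ and $B=1/A$, so $A<B$. Put $k'=\sqrt{1-k^2}$. The classical formula $K=\log(4/k')+o(1)$ gives

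$$K\Big(\alpha-\frac12\Big)=\frac\pi8+\frac{(1-\delta)\gamma}4+o(\gamma).$$

On the other hand,

$$K\big(\alpha-M_k(\alpha)\big)=\int_0^{\pi/2}\frac{\alpha(1-\alpha)}{1-\alpha\cos^2\theta}\cdot\frac{\cos^2\theta}{\sqrt{1-k^2\sin^2\theta}}\,d\theta.$$

The last fraction differs from $\cos\theta$ by at most $k'$. So the integral equals

$$\sqrt{\alpha(1-\alpha)}\,\arcsin\sqrt\alpha+O(k')=\frac\pi8+\frac\gamma4+O(\gamma^2).$$

Hence $M_k(\alpha)<1/2$ for small $\gamma$. By Theorem 1, a polynomial index in $\mathcal F_\omega$ rationalizes this statistics.

By symmetry, the changes $p^1\to p^2$ at $q^1$ and $p^2\to p^1$ at $q^2$ have the same size $c=\gamma+O(1-k)$. This size is continuous in $\gamma$, so it takes all sufficiently small positive values. The two margins add up to $2\log\frac{1+Ak}{k+A}$. One of them is therefore at most

$$\frac{(1-k)(1-A)}{k+A}\sim(1-k)\gamma\sim8e^{-1+\delta}\,c\,e^{-\pi/(2c)}.$$

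Since $\delta>0$ is arbitrary, the theorem follows. ∎

**Corollary 2.** *If $Q\in\mathcal F$ is a pointwise limit of concave polynomial indices in the open orthant, then $Q$ is continuously differentiable there.*

**Proof.** Suppose that $p\ne p'$ are supergradients of $Q$ at $q>0$. Then $pq=p'q=Q(q)$.

The convergence $Q_j\to Q$ is locally uniform. Maximizing $Q_j(x)-px-\|x-q\|^2$ near $q$ gives points $q_j\to q$ with $p_j:=\nabla Q_j(q_j)\to p$. In the same way we get gradients $p_j'\to p'$. The dual of $Q_j$ equals one at both $p_j$ and $p_j'$.

The margin of the change $p_j\to p_j'$ at $q_j$ is therefore $\log(p_j'q_j/p_jq_j)$, which tends to zero. The size of the change has a positive limit. This contradicts Theorem 2. ∎

In particular, Afriat's function $\min_t\lambda_tp^tq$ is not such a limit unless it is linear. By contrast, every polyhedral norm is a limit of polynomial norms [2].

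## 5 Both indices

The theorem of [11] makes $Q$ and $P$ smooth simultaneously. For polynomials this is almost never possible, even approximately.

**Theorem 3 (Rigidity).** *Let $Q\in\mathcal F$ have dual index $P$. The following statements are equivalent.*

1. *Each of $Q$ and $P$ is a pointwise limit of concave polynomial indices in the open orthant.*
2. *$Q(q)=C\prod q_i^{\gamma_i}$, where $C>0$, $\gamma_i\ge0$ and $\sum\gamma_i=1$.*

**Proof. 2 ⇒ 1.** The dual index is $C^{-1}\prod_{\gamma_i>0}(p_i/\gamma_i)^{\gamma_i}$. Approximate the exponents by rational numbers.

**1 ⇒ 2.** By Bernstein's inequality on ellipses, a polynomial of degree at most $d$ that is bounded by one on $[0,a]$ is bounded by $(3+\sqrt8)^d\le6^d$ on the disc $|z|\le a$. Apply this in each variable to a concave, hence nondecreasing, polynomial index $F^{1/d}$. We get

$$|F(z)|^{1/d}\le6^nF(x)^{1/d}\qquad\text{whenever }|z_i|\le x_i\text{ for all }i. \tag{9}$$

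Let $G^{1/d}$ be one of the indices that approximate $P$. The form $G$ has at most $n^d$ monomials, so some monomial $p^m$ has coefficient at least $G(1,\dots,1)/n^d$. Cauchy's estimate and (9) give

$$G(p)^{1/d}\ge\frac{G(1,\dots,1)^{1/d}}{n6^n}\prod p_i^{m_i/d}.$$

Along a subsequence, $m/d$ tends to a probability vector $\gamma$. Thus $P(p)\ge C_1\prod p_i^{\gamma_i}$ with $C_1>0$. Taking $p_i=1/q_i$ in the inequality $P(p)Q(q)\le pq$, we find

$$Q(q)\le\frac n{C_1}\prod q_i^{\gamma_i}. \tag{10}$$

Now let $F_j^{1/d_j}\to Q$. Fix $q_2,\dots,q_n>0$ and put

$$u(z)=\limsup_j\frac1{d_j}\log|F_j(z,q_2,\dots,q_n)|,\qquad z\in\mathbf C.$$

By (9), this is the upper limit of subharmonic functions that are locally uniformly bounded above. The Brelot–Cartan theorem [9, §3.4] states that the upper semicontinuous regularization $u^*$ of such a limit is subharmonic, and that it equals $u$ outside a polar set.

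By (9) and (10), the subharmonic function $u^*(e^\zeta)-\gamma_1\operatorname{Re}\zeta$ is bounded above on $\mathbf C$. By Liouville's theorem it is constant. A polar set contains no interval, and $Q$ is continuous. Hence $Q(q)/q_1^{\gamma_1}$ does not depend on $q_1$. The same holds for each variable, which gives statement 2. ∎

Consequently, a statistics is rationalized by some $Q\in\mathcal F$ with both $Q$ and $P$ polynomial indices exactly when its budget shares are rational and the same in all observations.

**Remark 1.** Nonhomogeneous polynomials give no further homothetic preferences. Suppose that a polynomial $U$ equals $f\circ Q$, with $Q\in\mathcal F$ and $f$ strictly increasing. The identity $U(\lambda q)=f(\lambda Q(q))$ shows that $f$ is a polynomial, of some degree $d\ge1$. Comparing the coefficients of $\lambda^d$ shows that $Q^d$ is a form.

**Remark 2.** Example (1) uses nonnegativity on the whole quadrant. The form $26q_1q_2-3q_1^2-3q_2^2$ is maximized at both observed bundles, but it is negative near the axes. Allowing such forms still does not give a polynomial version of the theorem of [11]. Take the bundles and prices

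$$q^t=(1,11),\ (7,17),\ (17,7),\ (11,1),\qquad p^t=(50,1),\ (49,1),\ (1,49),\ (1,50).$$

The ratio $p_1/p_2$ decreases strictly as $q_1/q_2$ increases. So there is a smooth strictly convex indifference curve with these slopes, and (3) is consistent. The substitution $q=x_1(11,1)+x_2(1,11)$ turns the two middle observations into (1), up to scale. Hence no nonzero form that is nonnegative merely on the cone spanned by the observed bundles can rationalize this statistics.
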